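# Envy meets Jealousy: Which Blends of FEF1 and FEQ1 Can Be Guaranteed for Drivers?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aleksandrov introduced two fairness notions for drivers whose vehicles have feasibility constraints. FEF1 prices a colleague's requests by the observer's profit, and FEQ1 prices them by the colleague's profit. We ask which monotone blends of these two prices can be guaranteed up to one request, for fleets of every size. With monotone profits, a blend can be guaranteed exactly when rotating bundles along any cycle of complaints benefits every driver on it. With additive profits, it can be guaranteed exactly when every such rotation raises the product of their profits. Among scale-invariant means, monotone profits admit only relaxations of FEF1 and of FEQ1. Additive profits admit exactly the relaxations of the weighted geometric means.

## 1 Introduction

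Consider a platform that divides customer requests among drivers, each of whom can serve only some of them. Aleksandrov [1] lets a driver inspect the part of a colleague's bundle that her own vehicle could serve. She may ask what *she* would earn from it, which is envy. She may instead ask what *the colleague* earns from it, which is jealousy. Bounding these up to one request gives FEF1 and FEQ1, respectively.

With monotone profits, each notion can always be satisfied, but the two can be incompatible [1]. A platform might therefore look for a compromise. Example 1 shows that the choice of compromise matters.

**Example 1 (Blends).** There are 30 identical requests, all feasible for two drivers. Driver 1 earns 4 per request and driver 2 earns 1. Let driver 1 receive $x$ requests. FEF1 forces $x=15$, and FEQ1 forces $x=6$.

Suppose that the colleague's bundle is priced at the arithmetic mean of the two profits. We then need $4x\ge 2.5(29-x)$ and $30-x\ge 2.5(x-1)$, which is impossible. With the geometric mean, $2.5$ becomes $2$, and $x=10$ works.

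Now cap the total profit of driver 1 at 4, and keep the geometric mean. She tolerates at most 5 requests for driver 2. But then driver 2 demands a profit of at least $\sqrt{24\cdot4}>5$. So the geometric mean fails too. ∎

In this paper, we determine which blends can always be satisfied.

## 2 Profits, feasibilities, and comparison rules

A *setting* has a set $V$ of $n$ drivers and a set $R$ of $m$ requests. Driver $i$ has a feasible set $F_i\subseteq R$ and a monotone profit function $p_i:2^R\to\mathbb R_{\ge0}$ with $p_i(\emptyset)=0$. We write $p_{ir}=p_i(\{r\})$ and $F(D)=\bigcup_{i\in D}F_i$. We write $S+r$ and $S-r$ for adding and removing a request.

An *assignment* $(R_1,\dots,R_n)$ consists of disjoint bundles. It is *feasible* if $R_i\subseteq F_i$ for each $i$, and *complete* if the bundles partition $F(V)$. We put $F_{ik}=F_i\cap R_k$. We consider only feasible assignments, so we may assume that $p_i(S)=p_i(S\cap F_i)$.

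A *comparison rule* has a set of driver types and, for each ordered pair $(\sigma,\tau)$ of types, a function $M_{\sigma\tau}:\mathbb R_{\ge0}^2\to\mathbb R_{\ge0}$. This function is non-decreasing in both arguments and has $M_{\sigma\tau}(0,0)=0$. It need not be continuous. Each driver has a type, and any number of drivers may share one. We write $M_{ik}$ for the function given by the types of $i$ and $k$. A *blend* is a rule with one type, and hence one function $M$.

**Definition 1.** For an integer $c\ge1$, a feasible assignment is *FM$c$* if, for all $i\ne k$, we can remove at most $c$ requests from $F_{ik}$ so that the remaining set $S$ satisfies
$$p_i(R_i)\ge M_{ik}\big(p_i(S),p_k(S)\big).$$

FM1 is FEF1 for $M(a,b)=a$, and FEQ1 for $M(a,b)=b$.

**Definition 2.** A *complaint cycle* consists of types $\theta_t$ and numbers $u_t,a_t\ge0$, indexed modulo some $L\ge2$, such that
$$u_t<M_{\theta_t\theta_{t+1}}(a_t,u_{t+1})\quad\text{for each }t.$$
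A rule satisfies the *Pareto condition* if every complaint cycle has $a_t>u_t$ for all $t$. It satisfies the *Nash condition* if every complaint cycle has $\prod_t a_t>\prod_t u_t$.

Here $u_t$ stands for what the $t$-th driver earns, and $a_t$ for what she would earn from the next driver's bundle. Both conditions concern the rule alone.

## 3 Contributions

We show that feasible complete FM1 assignments exist in all monotone settings iff the Pareto condition holds, and in all additive settings iff the Nash condition holds. In Section 5, we prove necessity, even if any fixed number of requests may be removed: Theorem 1. In Section 6, we prove that monotone profits always allow equitability across arbitrary income brackets together with envy-freeness within them, both up to one request: Theorem 2. This is our main technical result, and it gives sufficiency of the Pareto condition: Theorem 3. In Section 7, we prove sufficiency of the Nash condition for additive profits: Theorems 4 and 5. If all feasible requests have positive profits, this also gives fractional Pareto optimality (fPO). In Section 8, we solve both conditions for scale-invariant means: Theorem 6. Table 1 lists some consequences.

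| Rule | All additive settings | All monotone settings |
|---|---|---|
| $a$ (FEF1) or $b$ (FEQ1) | yes [1] | yes [1] |
| jealousy across brackets, envy within them | **yes** | **yes** |
| $a^\alpha b^{1-\alpha}$ with $0<\alpha<1$ | **yes** | **no** |
| $\alpha a+(1-\alpha)b$ with $0<\alpha<1$ | **no** | **no** |

*Table 1. Existence of feasible complete assignments that are fair up to one request. To our knowledge, the bold entries are new.*

## 4 Some related work

Lipton et al. [2] proved that EF1 allocations exist for monotone valuations. Aleksandrov [1] proved the existence of FEF1 and FEQ1 assignments, and Deligkas et al. [3] obtained the former in the language of EF1 orientations. For additive valuations, Barman et al. [4] combined EF1 with fPO. Freeman et al. [5] combined EQ1 with Pareto optimality for positive values. Chakraborty et al. [6] combined weighted EF1 with Pareto optimality, and showed that weighted EF1 can fail without additivity. Each of these results concerns one comparison rule, whereas we classify all such rules.

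Hosseini et al. [7] study when EF1 and EQ1 hold together, which is a conjunction rather than a compromise. Garg and Sharma [8] chart implications among established notions. Echenique et al. [9] reconcile envy with reservation utilities for random allocations. Theorem 2 yields a counterpart for deterministic assignments.

We borrow several tools. Theorem 2 uses cycle elimination [1,2] and minimal envied subsets [10], and its freezing step is in the spirit of Haxell's alternating trees [11]. Theorem 4 adapts the price adjustments and path transfers of [4,5,12] to non-linear scores. Passing from a cycle condition to potentials is standard, for example in work on subsidies [13].

## 5 Settings without FM$c$ assignments

We first turn any offending complaint cycle into a counterexample.

**Theorem 1.** *Let $c\ge1$. If a rule violates the Nash condition, then some additive setting has no feasible complete FM$c$ assignment. If it violates the Pareto condition, the same holds in some setting where one profit is additive up to a cap and all others are additive. In both cases, the requests are identical and feasible for everyone.*

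*Proof.* Take a violating cycle. Slightly increasing all $u_t$ preserves both the complaints and the violation, so assume that $u_t>0$. We construct numbers $x_t>0$ and continuous non-decreasing functions $q_t$ with
$$q_t(0)=0,\qquad q_t(x_t)=u_t,\qquad q_t(x_{t+1})\ge a_t.$$

If $\prod a_t\le\prod u_t$, choose positive $\gamma_t\ge a_t/u_t$ with $\prod\gamma_t=1$. Put $x_1=1$, $x_{t+1}=\gamma_tx_t$, and $q_t(x)=u_tx/x_t$.

If the Pareto condition fails, say $a_L\le u_L$, use the same formulas for $t<L$ with $\gamma_t=\max(1,a_t/u_t)$. Then $x_L\ge x_1=1$, and we put $q_L(x)=u_L\min(1,x)$.

Choose $\delta>0$ with $q_t(x_t+\delta)<M_{\theta_t\theta_{t+1}}(a_t,u_{t+1})$ for all $t$. Let $X=\sum_t(x_t+\delta)$, and choose $m$ with $\varepsilon=X/m\le\delta/c$. The setting has $m$ requests and $L$ drivers. Driver $t$ has type $\theta_t$ and profit $p_t(S)=q_t(\varepsilon|S|)$.

Suppose that a complete assignment is FM$c$, and put $y_t=\varepsilon|R_t|$. If $y_{t+1}\ge x_{t+1}+\delta$, then removing at most $c$ requests from $R_{t+1}$ leaves a set $S$ with $\varepsilon|S|\ge x_{t+1}$. Hence $q_t(y_t)\ge M_{\theta_t\theta_{t+1}}(a_t,u_{t+1})$, and so $y_t>x_t+\delta$.

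As $\sum y_t=X$, some index has $y_t\ge x_t+\delta$. Going around the cycle gives $y_t>x_t+\delta$ for all $t$, which contradicts $\sum y_t=X$. ∎

## 6 Feasible complete FM1 assignments with monotone profits

We will use the following observation in this section and the next:
$$\text{if }F_{ik}\ne\emptyset\text{ and }r\in R_k,\text{ then }F_{ik}-r'\subseteq R_k-r\text{ for some }r'\in F_{ik}.\tag{1}$$
Indeed, take $r'=r$ if $r\in F_{ik}$, and any $r'\in F_{ik}$ otherwise.

### 6.1 Income brackets

A *bracket function* for driver $i$ is a non-decreasing real function $\kappa_i$ on the values of $p_i$. We call $[S]_i=\kappa_i(p_i(S))$ the bracket of $S$ for $i$.

**Theorem 2.** *Fix a setting with monotone profits, and any bracket functions. Let $z$ be the maximum of $\min_i[Q_i]_i$ over feasible assignments $(Q_1,\dots,Q_n)$. There is a feasible complete assignment with $[R_i]_i\ge z$ for all $i$ such that, whenever $i\ne k$ and $F_{ik}\neq\emptyset$, some $S=F_{ik}-r$ with $r\in F_{ik}$ satisfies*
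$$[S]_k<[R_i]_i,\qquad\text{or}\qquad [S]_k=[R_i]_i\ \text{ and }\ p_i(S)\le p_i(R_i).\tag{2}$$

A single common bracket gives FEF1, and $\kappa_i(u)=u$ gives FEQ1. Thus the theorem contains both existence results of [1]. The difficulty in between is that a rotation changes the owner of a bundle, and hence its bracket. This can create complaints by drivers outside the cycle.

*Proof.* We use induction on $n$, with nothing to prove for an empty fleet. Call a set $S$ *low*, *middle*, or *high* for $i$ if $[S]_i$ is below, equal to, or above $z$.

Consider a feasible assignment in which nobody's bundle is low for her, together with a set $P$ of *protected* drivers. We require that $\emptyset$ is low for each protected driver. An unprotected driver is *hungry* if her bundle is middle, and *content* if it is high. Let $H$ and $C$ denote these two groups. We define which sets a driver *wants*:

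- A protected driver wants every set that is not low for her.
- A hungry driver $i$ wants every $S$ with $p_i(S)>p_i(R_i)$.
- A content driver wants nothing.

Nobody wants $\emptyset$, and supersets of wanted sets are wanted. Whether $i$ wants $S$ depends only on $S\cap F_i$.

A set $S$ is *safe* if, for each driver $i$ who wants it, there is $r\in S$ such that she does not want $S-r$. Such an $r$ lies in $F_i$. It also lies in every subset of $S$ that she wants, so subsets of safe sets are safe.

The assignment and $P$ form a *state* if all unprotected drivers have safe bundles. A state exists: take an assignment attaining $z$, protect all drivers for whom $\emptyset$ is low, and empty the other bundles. Call a state *optimal* if it lexicographically maximises
$$\Big(-|P|,\ |C|,\ \sum_{i\in H}p_i(R_i),\ \sum_{i\in H}|R_i|\Big).$$

*Step 1: No trading cycles.* We claim that an optimal state has no non-empty $W\subseteq P\cup H$ such that, for each $k\in W$, some driver $\phi(k)\in W$ wants a safe set $T_k\subseteq R_k$.

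Otherwise, take a cycle of $\phi$, possibly a loop. For each $k$ on it, replace the bundle of $\phi(k)$ by $T_k\cap F_{\phi(k)}$ and make her unprotected. Each of these drivers receives a set that she wanted, so it is not low. Nobody wants any set that she did not want before, so safe sets stay safe. We thus obtain a state. If the cycle met $P$, then $|P|$ falls. Otherwise, either $|C|$ rises, or it is unchanged and the hungry drivers' total profit rises. This contradicts optimality.

*Step 2: Requests that must be assigned.* Fix an optimal state. A *variant* is a state with the same $P$, $H$, $C$ and the same bundles for $H$. All variants are optimal, and they have the same wanted sets and safe sets.

Let $G_0$ contain each request $r$ for which some $k\in H$ has $r\in F_k$ and no driver feasible for $r$ wants $R_k$. We claim that every variant assigns all of $G_0$.

Otherwise, add such an unassigned $r$ to $R_k$. Drivers feasible for $r$ do not want $R_k$, and the other drivers are unaffected by $r$. So $R_k+r$ is safe. No set becomes newly wanted, so we obtain a state. Either $|C|$ rises, or the third coordinate does not fall and the fourth rises. This contradicts optimality.

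*Step 3: Freezing.* We maintain a set $D$ of *frozen* drivers with fixed bundles, and a set $G$ of requests. A variant is *consistent* if it gives the frozen drivers their fixed bundles. Our invariant is that a consistent variant exists, and that every consistent variant assigns all of $G$. By Step 2, it holds initially for $D=H$ and $G=G_0$.

An unfrozen driver is *eligible* if she holds a request of $G$ in some consistent variant. Let $k$ be eligible, and suppose that $k\in P$ or that $F(P\cup H)\subseteq G$. Among consistent variants with $R_k\cap G\ne\emptyset$, choose one with $|R_k|$ largest. By the invariant, dropping a request of $G$ from $R_k$ cannot produce a variant. Hence
$$\text{for each }r\in R_k\cap G,\quad R_k-r\text{ is low for }k\text{ if }k\in P,\text{ and not high for }k\text{ if }k\in C.\tag{3}$$

Freeze $k$ with this bundle, and add $F_k$ to $G$. To check the invariant, suppose that a variant that is still consistent leaves some $r\in F_k$ unassigned. Then $r$ is outside the old $G$. Adding $r$ to $R_k$ gives a variant. This is clear for $k\in P$. For $k\in C$, the bundle stays high, and it stays safe because $r\notin F(P\cup H)$. This contradicts the choice of $|R_k|$.

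We first freeze eligible protected drivers until none is left. We claim that then $F(P\cup H)\subseteq G$. Take a consistent variant, let $W=\{i\in P\cup H: F_i\not\subseteq G\}$, and consider $k\in W$.

- If $k\in H$, pick $r\in F_k\setminus G$. As $r\notin G_0$, some driver feasible for $r$ wants the safe set $R_k$. That driver is in $W$.
- If $k\in P$, then she is unfrozen and not eligible, so $R_k\cap G=\emptyset$. She wants $R_k$. Take an inclusion-minimal $T_k\subseteq R_k$ that somebody wants. It is safe by minimality. A driver who wants it is feasible for one of its requests, and so is in $W$.

Step 1 gives $W=\emptyset$, proving the claim. Every protected driver is now frozen, since her bundle is a non-empty subset of $G$.

We next freeze eligible content drivers until none is left. At the end, $G=F(D)$. A consistent variant assigns all of $G$, and gives none of it to unfrozen drivers. So the frozen bundles partition $F(D)$, and the drivers outside $D$ have disjoint high bundles outside $F(D)$.

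By the definition of $z$, not all drivers are content, so $D\ne\emptyset$. We apply induction to the drivers $V\setminus D$ and the requests $R\setminus F(D)$. This gives each of them a high bundle. Together with the frozen bundles, we obtain a feasible complete assignment with no low bundle.

*Step 4: Fairness.* Let $i\neq k$ and $F_{ik}\ne\emptyset$. If $k\notin D$, then $i\notin D$, and (2) holds by induction. So let $k\in D$.

*Case 1: $k\in P$.* By (3) and (1), some $F_{ik}-r$ is low for $k$. This gives (2).

*Case 2: $k\notin P$ and $R_i$ is high for $i$.* Some $R_k-r$ with $r\in R_k$ is not high for $k$. This is immediate if $k\in H$, and follows from (3) if $k\in C$. Now (1) gives (2).

*Case 3: $k\notin P$ and $R_i$ is middle for $i$.* Here $i\in P\cup H$. As $R_k$ is safe, there is $r\in F_{ik}$ such that $i$ does not want $R_k-r$. Whether she is hungry or protected, this implies $p_i(F_{ik}-r)\le p_i(R_i)$. Moreover, $R_k-r$ is not high for $k$. For $k\in H$ this is immediate. For $k\in C$ it follows from (3), because $F_i\subseteq G$ held before $k$ was frozen. So (2) holds. ∎

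For one application, suppose that drivers have income guarantees $w_i$ that some feasible assignment meets. Let $\kappa_i(u)=1$ if $u\ge w_i$, and $\kappa_i(u)=0$ otherwise. Theorem 2 gives a feasible complete assignment that meets all guarantees. In it, $i$ is FEF1 towards $k$ unless $p_k(F_{ik}-r)<w_k$ for some $r\in F_{ik}$.

### 6.2 The Pareto condition

We now show that suitable brackets enforce any rule that satisfies the Pareto condition.

The *complaint graph* of a setting has a vertex $(i,u)$ for each driver $i$ and each value $u$ of $p_i$. It has a *rising arc* $(i,u)\to(i,u')$ whenever $u<u'$. For $i\ne k$ and each value $a$ of $p_i$, it has a *complaint arc* $(i,u)\to(k,b)$ with label $a$ whenever $u<M_{ik}(a,b)$.

Consider a non-trivial closed walk. It has at least two complaint arcs. List them in order as $(i_t,u_t)\to(i_{t+1},b_t)$, with labels $a_t$. The rising arcs between them give $b_t\le u_{t+1}$. By monotonicity of the rule, the types of the $i_t$ and the numbers $u_t,a_t$ form a complaint cycle.

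**Theorem 3.** *A rule admits a feasible complete FM1 assignment in each setting with monotone profits if and only if it satisfies the Pareto condition.*

*Proof.* Necessity is Theorem 1. For sufficiency, number the strongly connected components of the complaint graph so that arcs between components lead to larger numbers. Let $\kappa_i(u)$ be the number of the component of $(i,u)$. The rising arcs make $\kappa_i$ non-decreasing.

Take the assignment from Theorem 2. Pairs with $F_{ik}=\emptyset$ satisfy FM1 trivially. For any other pair, take $S$ as in (2), and put $u=p_i(R_i)$, $a=p_i(S)$, and $b=p_k(S)$.

Suppose that $u<M_{ik}(a,b)$. The corresponding arc gives $\kappa_i(u)\le\kappa_k(b)$. By (2), equality holds and $a\le u$. The arc therefore lies on a closed walk. The resulting complaint cycle violates the Pareto condition. ∎

We cannot add Pareto optimality here, because it already conflicts with EF1 for submodular valuations [14].

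## 7 Feasible complete FM1 assignments with additive profits

We call an additive setting *positive* if $p_{ir}>0$ whenever $r\in F_i$. An assignment is *fPO* if no feasible fractional assignment Pareto dominates it.

### 7.1 Scores

**Theorem 4.** *Fix a positive additive setting. For each $i$, let $h_i$ be a positive non-decreasing function on the positive values of $p_i$, and put $h_i(0)=0$. There is a feasible complete fPO assignment such that, whenever $i\ne k$ and $|F_{ik}|\ge2$, some $S=F_{ik}-r$ with $r\in F_{ik}$ satisfies*
$$\frac{h_i(p_i(R_i))}{h_k(p_k(S))}\ge\frac{p_i(S)}{p_k(S)}.\tag{4}$$

*Proof.* We may assume that $F(V)\ne\emptyset$. Let $h_{\min}$ and $h_{\max}$ be the smallest and largest positive values among all $h_i$. Let $\rho\ge1$ be the largest ratio of two positive single-request profits, over all drivers. Fix $\Lambda>\rho^n/h_{\min}$.

For $\lambda\in[1/h_{\max},\Lambda]^n$, define the *score* $s_i(S)=\lambda_ih_i(p_i(S))$. A request $r\in F_i$ is *tight* for $i$ if $\lambda_ip_{ir}=\max_k\lambda_kp_{kr}$. A feasible complete assignment is *valid* if each assigned request is tight for its holder, and each non-empty $R_i$ contains an $r$ with $s_i(R_i-r)\le1$.

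A valid assignment exists when all $\lambda_i=1/h_{\max}$. The vectors that admit one form a finite union of compact sets. Among them, fix $\lambda$ with $\sum_i\lambda_i$ largest. Call driver $i$ *needy* if $s_i(R_i)<1$ and $\rho^{n-1}\lambda_i<\Lambda$. We claim that some valid assignment has no needy driver.

Suppose otherwise. A *chain* is a sequence of distinct drivers $y_1,\dots,y_\ell$ in which $y_1$ is needy, and each later $y_t$ holds a request $g_t$ that is tight for an earlier driver and satisfies $s_{y_t}(R_{y_t}-g_t)<1$. Among valid assignments with the fewest needy drivers, choose an assignment and a chain that lexicographically maximise the $n$-vector
$$(|R_{y_1}|,\dots,|R_{y_\ell}|,-1,\dots,-1).$$

Suppose that a driver $k$ outside the chain holds a request $g$ that is tight for some $y_t$. Then $s_k(R_k-g)\ge1$, since otherwise we could append $k$. Move $g$ to $y_t$, and stop if $t=1$ or $s_{y_t}(R_{y_t}+g-g_t)<1$. Otherwise, leave $y_t$ with $R_{y_t}+g-g_t$. This bundle has score at least 1, and score below 1 once $g$ is removed. Move $g_t$ to an earlier driver for whom it is tight, and repeat the test there.

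The indices decrease, so the process stops at some $y_j$. The new assignment is valid, and nobody has become needy. By minimality, $y_1$ is still needy. So $y_1,\dots,y_j$ is a chain whose last bundle has grown and whose other bundles are unchanged. This contradicts our choice.

Hence no request held outside the chain is tight for a driver in it. Also, if $g_t$ is tight for the earlier driver $y$, then $\lambda_{y_t}\le\rho\lambda_y$. This gives $\lambda_{y_t}\le\rho^{n-1}\lambda_{y_1}<\Lambda$ for all $t$.

Now multiply all $\lambda_{y_t}$ by $1+\varepsilon$ for a small $\varepsilon>0$. Every request stays tight for its holder, and the strict score inequalities along the chain persist. The assignment stays valid, contradicting the choice of $\lambda$. This proves the claim.

Take a valid assignment with no needy driver. It maximises $\sum_i\lambda_ip_i(R_i)$ over feasible fractional assignments, so it is fPO.

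Let $i\neq k$ and $|F_{ik}|\ge2$. By validity and (1), some $S=F_{ik}-r$ has $s_k(S)\le1$. As $S\ne\emptyset$, we get $\lambda_k\le1/h_{\min}$. Tightness gives $\lambda_ip_i(S)\le\lambda_kp_k(S)$ and $\lambda_i\le\rho\lambda_k$, so $\rho^{n-1}\lambda_i<\Lambda$. Since $i$ is not needy, $s_i(R_i)\ge1\ge s_k(S)$. The left side of (4) is therefore at least $\lambda_k/\lambda_i$, which is at least the right side. ∎

### 7.2 The Nash condition

**Theorem 5.** *A rule admits a feasible complete FM1 assignment in each setting with additive profits if and only if it satisfies the Nash condition. In that case, each positive additive setting has such an assignment that is also fPO.*

*Proof.* Necessity is Theorem 1. For sufficiency, first take a positive setting. Restrict its complaint graph to positive values and positive labels. Give each rising arc length 0. Give a complaint arc with label $a$ and head $(k,b)$ length $\log(a/b)$. By Section 6.2 and the Nash condition, every cycle has length
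$$\sum_t\log(a_t/b_t)\ge\sum_t\log(a_t/u_{t+1})>0.$$

There are finitely many simple cycles. We can therefore shorten all complaint arcs by some $\eta>0$ without creating a negative cycle. Let $d(v)$ be the least resulting length of a walk that starts at $v$, allowing the empty walk. For each arc $v\to v'$, the difference $d(v)-d(v')$ is at most its length.

Put $h_i(u)=e^{d(i,u)}$. Then $h_i$ is non-decreasing, and every complaint arc satisfies $h_i(u)/h_k(b)<a/b$. Apply Theorem 4. If $|F_{ik}|\ge2$, then (4) forces $p_i(R_i)>0$ and rules out a complaint about $S$. If $|F_{ik}|\le1$, we take $S=\emptyset$. So the assignment is FM1 and fPO.

In a general additive setting, replace each $p_{ir}$ with $r\in F_i$ by $\max(p_{ir},\varepsilon)$. By monotonicity of the rule, the resulting assignment and sets $S$ satisfy
$$p_i(R_i)+m\varepsilon\ge M_{ik}(p_i(S),p_k(S))$$
for the original profits. Some choice of assignment and sets recurs along a sequence $\varepsilon\to0$. That assignment is FM1. ∎

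For example, weighted envy is the rule $M_{\sigma\tau}(a,b)=(w_\sigma/w_\tau)a$ for positive weights. The weights cancel around a cycle, so the Nash condition holds. The Pareto condition fails as soon as two weights differ. This accounts for the contrast between additive and monotone valuations found in [6].

## 8 Scale-invariant blends

A blend is a *scale-invariant mean* if $M(1,1)=1$ and $M(sa,sb)=sM(a,b)$ for all $s>0$. Such a blend does not depend on the currency. We use the convention $0^0=1$.

**Theorem 6.** *Let $M$ be a scale-invariant mean. Feasible complete FM1 assignments exist*

1. *in all monotone settings iff $M(a,b)\le a$ everywhere or $M(a,b)\le b$ everywhere;*
2. *in all additive settings iff there is $\alpha\in[0,1]$ with $M(a,b)\le a^\alpha b^{1-\alpha}$ everywhere.*

*Proof.* For the first part, we use Theorem 3. If $M\le a$, the Pareto condition is immediate. If $M\le b$, there are no complaint cycles.

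Otherwise, $M(a,b)>a$ and $M(a',b')>b'$ at some points. After a small increase, we may assume that $a,b'>0$. Choose $1<\gamma<M(a',b')/b'$ and $N\ge1$ with $\gamma^Na\ge b$. Put
$$(u_1,\dots,u_{N+1})=(a,\gamma^Na,\gamma^{N-1}a,\dots,\gamma a),$$
with $a_1=a$ and $a_t=a'u_{t+1}/b'$ for $t\ge2$. This is a complaint cycle with $a_1=u_1$, so the Pareto condition fails.

For the second part, we use Theorem 5. Suppose that the bound holds, and take a complaint cycle. After a small increase, we may assume that all $u_t>0$. Multiplying its inequalities gives
$$\prod u_t<\Big(\prod a_t\Big)^\alpha\Big(\prod u_t\Big)^{1-\alpha}.$$
This forces $\alpha>0$ and $\prod a_t>\prod u_t$.

Conversely, assume the Nash condition. Put $f(x)=\log M(e^x,1)$, so that $\min(0,x)\le f(x)\le\max(0,x)$. Let $\alpha=\sup_{x>0}f(x)/x\in[0,1]$.

Suppose that $f(-y)>-\alpha y$ for some $y>0$. Then some $x>0$ has $f(x)/x>-f(-y)/y\ge0$. Choose positive integers $K,N$ with
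$$-f(-y)/f(x)<K/N\le y/x.$$
Let $\xi_1,\dots,\xi_L$ consist of $K$ copies of $x$ and $N$ copies of $-y$. Then $\sum\xi_t\le0$, while the average $\eta$ of the $f(\xi_t)$ is positive.

Choose positive $u_t$ with $u_t/u_{t+1}=e^{f(\xi_t)-\eta}$, and put $a_t=e^{\xi_t}u_{t+1}$. This is a complaint cycle with $\prod a_t\le\prod u_t$, a contradiction.

Hence $f(x)\le\alpha x$ for all $x$, which is the required bound for $a,b>0$. It extends to zero arguments because $M$ is monotone and $a^\alpha b^{1-\alpha}$ is continuous. ∎

For $0<\alpha<1$, the arithmetic mean $\alpha a+(1-\alpha)b$ is positive at both $(1,0)$ and $(0,1)$. No weighted geometric mean bounds it, which completes Table 1.

## 9 Future directions

Our proofs establish existence and give no polynomial running time. It is open whether (2) can be achieved efficiently without the guarantee $z$. The same question arises for geometric means with additive profits. Our characterisations also concern fleets of every size. Theorem 1 uses one driver per complaint, so we ask whether cycles of length at most $n$ decide existence for $n$ drivers.
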